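# A Short Convergence Proof for an Iterative Method for Equilibrium Problems and Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** He, Liu, and Fan (2010) stated a strong convergence theorem for a scheme that seeks a common solution of an equilibrium problem, a fixed point problem, and a variational inequality for a Lipschitzian relaxed cocoercive mapping. For step sizes bounded away from the two ends of their permitted interval, we prove the theorem by a single contraction estimate, under fewer hypotheses. The printed statement also admits the two endpoints, and we show that it is false at each of them. We then determine exactly which of the printed parameter sequences give convergence for all admissible data, and we prove the theorem for all such sequences.

## 1. Introduction

In what follows, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_C$ is the metric projection onto $C$. For mappings $S,B:C\to H$ and a bifunction $F:C\times C\to\mathbb R$, write

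$$
\begin{aligned}
\operatorname{Fix}(S)&=\{u\in C: Su=u\},\\
\operatorname{VI}(C,B)&=\{u\in C:\langle Bu,v-u\rangle\ge0,\ \forall v\in C\},\\
\operatorname{EP}(F)&=\{u\in C:F(u,v)\ge0,\ \forall v\in C\},
\end{aligned}\tag{1.1}
$$

and let $\Omega$ be the intersection of these three sets.

Let $S$ be nonexpansive, $f$ a contraction, and $A$ a strongly positive bounded linear operator. Building on the viscosity method of Moudafi [1], Marino and Xu [2] approximated a fixed point of $S$ by

$$x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nA)Sx_n.\tag{1.2}$$

S. Takahashi and W. Takahashi [3] combined the viscosity method with an implicit step for the equilibrium problem. He, Liu, and Fan [4] used both ideas, together with a projection step, in the following scheme, where $x_1\in H$ and $y_n\in C$:

$$
\begin{gathered}
F(y_n,\eta)+\frac1{r_n}\langle\eta-y_n,y_n-x_n\rangle\ge0,\quad\forall\eta\in C,\\
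x_{n+1}=\alpha_n\gamma f(x_n)+\beta_nx_n+\big((1-\beta_n)I-\alpha_nA\big)SP_C(I-s_nB)y_n.
\end{gathered}\tag{1.3}
$$

Here $B$ is $\lambda$-Lipschitzian and relaxed $(\mu,\nu)$-cocoercive, and $0\le s_n\le2(\nu-\mu\lambda^2)/\lambda^2$. Under hypotheses listed in Section 2, their main theorem [4, Theorem 3.1] asserts that $\{x_n\}$ and $\{y_n\}$ converge strongly to a point $q\in\Omega$ with

$$q=P_\Omega(\gamma f+I-A)(q),\qquad\langle\gamma f(q)-Aq,p-q\rangle\le0,\quad\forall p\in\Omega.\tag{1.4}$$

Their argument compares successive resolvents, applies Suzuki's lemma, and shows that several residuals vanish. It then identifies weak cluster points through Opial's condition and maximal monotonicity, and ends with Xu's lemma.

Two earlier observations are closest to the present paper. Saeidi [5] noted that $P_C(I-sB)$ is a strict contraction for $0<s<2(\nu-\mu\lambda^2)/\lambda^2$, so that $\operatorname{VI}(C,B)$ is a single point. He used this to question the generality of such schemes, and did not reprove their convergence. Agarwal, Soori, and O'Regan [6] (see also [7]) shortened the proofs of related theorems. They follow the original argument until it yields $\|By_n-Bq\|\to0$, and then use the expansiveness of $B$. This is the shortest earlier route that we know. Applied to [4], it retains (3.3)–(3.38) of that paper, including the comparison of resolvents and Suzuki's lemma.

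We use the contraction property at the start instead. One step of (1.3) shrinks the distance to a point of $\Omega$ by a fixed factor, up to an error of order $\alpha_n$, and convergence follows at once. The ingredients are classical. Direct contraction estimates were used for projection methods without viscosity or equilibrium steps by Verma [8] and Noor [9], and the stability of contractive iterations under vanishing errors goes back to Ostrowski [10]. Our point is that they suffice for the whole of (1.3). No separate proof of boundedness or asymptotic regularity is needed, and neither weak convergence nor any lemma of [4] is used.

This proof is given in Theorem 3.1, for step sizes in a compact subinterval of $(0,2(\nu-\mu\lambda^2)/\lambda^2)$. The argument of [4] needs this restriction too, and the printed statement is false at both endpoints (Example 3.3). Theorem 3.4 settles the remaining step sizes by a necessary and sufficient condition.

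## 2. Preliminaries

The data in [4, Theorem 3.1] are subject to the following hypotheses.

(H1) The bifunction $F$ satisfies, for all $x,y,z\in C$:

- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex and lower semicontinuous.

(H2) The set $\Omega$ is nonempty, and there are $\lambda,\mu,\nu>0$ such that, for all $x,y\in C$,

$$
\begin{gathered}
\|Sx-Sy\|\le\|x-y\|,\qquad\|Bx-By\|\le\lambda\|x-y\|,\\
\langle Bx-By,x-y\rangle\ge-\mu\|Bx-By\|^2+\nu\|x-y\|^2.
\end{gathered}
$$

(H3) The operator $A$ is bounded and linear, with $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$ on $H$ for some $\bar\gamma>0$. The mapping $f:H\to H$ is $\alpha$-Lipschitzian with $0<\alpha<1$, and $0<\gamma<\bar\gamma/\alpha$.

Put $m=\nu-\mu\lambda^2$. The parameters $\alpha_n,\beta_n\in(0,1)$, $r_n>0$, and $s_n$ are required in [4] to satisfy:

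- (C1) $\alpha_n\to0$;
- (C2) $\sum\alpha_n=\infty$;
- (C3) $0<\liminf\beta_n\le\limsup\beta_n<1$;
- (C4) $\sum|\alpha_{n+1}-\alpha_n|$, $\sum|r_{n+1}-r_n|$, and $\sum|s_{n+1}-s_n|$ are finite;
- (C5) $\liminf r_n>0$;
- (C6) $s_n\in[a,b]$ for some $a,b$ with $0\le a\le b\le2m/\lambda^2$.

Under (H1), the first line of (1.3) has a unique solution $y_n$ [11, 12]. Our proofs do not use this fact, since they apply to any sequences satisfying (1.3).

We need two elementary facts.

(1) The projection $P_C$ is nonexpansive, and a point $u\in C$ equals $P_Cx$ exactly when $\langle x-u,v-u\rangle\le0$ for all $v\in C$. Consequently,

$$q=SP_C(q-sBq),\quad\forall q\in\Omega,\ s\ge0.\tag{2.1}$$

(2) By (H2), $\langle Bx-By,x-y\rangle\ge m\|x-y\|^2$. Expanding the square, as in [5], gives for $x,y\in C$ and $s\ge0$

$$\|(x-y)-s(Bx-By)\|^2\le\big(1-s(2m-\lambda^2s)\big)\|x-y\|^2.\tag{2.2}$$

We write $\delta_n=s_n(2m-\lambda^2s_n)$.

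## 3. Main Results

**Theorem 3.1.** *Assume (A2) and (H2). Let $A$ be a bounded linear operator on $H$, let $f:H\to H$ be $\alpha$-Lipschitzian for some $\alpha\ge0$, and let $\gamma>0$. Let $\{x_n\}$ and $\{y_n\}$ satisfy (1.3), where $\alpha_n,\beta_n\in(0,1)$, $r_n>0$, and*

$$\alpha_n\to0,\qquad\limsup_{n\to\infty}\beta_n<1,\qquad0<a\le s_n\le b<\frac{2m}{\lambda^2}.\tag{3.1}$$

*Then $\Omega$ consists of one point $q$, this point satisfies (1.4), and both $\{x_n\}$ and $\{y_n\}$ converge strongly to $q$.*

*Proof.* Take any $q\in\Omega$, and put $e_n=\|x_n-q\|$ and $z_n=SP_C(I-s_nB)y_n$. Choosing $\eta=q$ in (1.3) and using (A2), we get

$$\langle q-y_n,y_n-x_n\rangle\ge-r_nF(y_n,q)\ge r_nF(q,y_n)\ge0.$$

Thus $\|y_n-q\|^2\le\langle y_n-q,x_n-q\rangle$. By the Cauchy–Schwarz inequality, and by (2.1) and (2.2),

$$\|y_n-q\|\le e_n,\qquad\|z_n-q\|^2\le(1-\delta_n)\|y_n-q\|^2.\tag{3.2}$$

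Since $\delta_n\ge a(2m-\lambda^2b)>0$, there is $k\in(0,1)$ with $\|z_n-q\|\le ke_n$ for all $n$.

The second line of (1.3) reads

$$x_{n+1}-q=\beta_n(x_n-q)+(1-\beta_n)(z_n-q)+\alpha_n\big(\gamma f(x_n)-Az_n\big).$$

Here $\|\gamma f(x_n)-Az_n\|\le Le_n+D$, where $L=\gamma\alpha+\|A\|$ and $D=\|\gamma f(q)-Aq\|$. By (3.1), there is therefore $\theta\in(0,1)$ such that, for all large $n$,

$$e_{n+1}\le\big[1-(1-k)(1-\beta_n)+L\alpha_n\big]e_n+D\alpha_n\le\theta e_n+D\alpha_n.\tag{3.3}$$

Iterating from any large index $N$ gives

$$e_n\le\theta^{\,n-N}e_N+\frac D{1-\theta}\sup_{j\ge N}\alpha_j,\quad n\ge N.$$

Letting $n\to\infty$ and then $N\to\infty$, we obtain $x_n\to q$, and (3.2) gives $y_n\to q$. Since $q\in\Omega$ was arbitrary and limits are unique, $\Omega=\{q\}$. Both assertions in (1.4) are then immediate. □

*Remark 3.2.* Theorem 3.1 contains [4, Theorem 3.1] whenever $a>0$ and $b<2m/\lambda^2$. It dispenses with (C2), (C4), (C5), the lower bound in (C3), the positivity of $A$, and the upper bounds on $\alpha$ and $\gamma$.

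The two strict inequalities are also needed in the proof in [4]. The passage from (3.37) to (3.38) there requires $2a\nu/\lambda^2-2b\mu-b^2>0$. This number is nonpositive if $a=0$, and it never exceeds $b(2m/\lambda^2-b)$. The next example shows that the defect lies in the printed statement itself.

*Example 3.3.* Let $H=C=\mathbb R$, $F=0$, $A=B=I$, and $f\equiv1$. Take $\lambda=\mu=\gamma=\bar\gamma=1$, $\nu=2$, and $\alpha=1/2$, so that $2m/\lambda^2=2$. Let $\alpha_n=1/(n+1)$, $\beta_n=1/2$, and $r_n=1$, and choose either

$$s_n\equiv0,\quad S=I,\qquad\text{or}\qquad s_n\equiv2,\quad S=-I.$$

In both cases (H1)–(H3) and (C1)–(C6) hold, and $\Omega=\{0\}$. The scheme becomes $y_n=x_n$ and $x_{n+1}=\alpha_n+(1-\alpha_n)x_n$. If $x_1=1$, then $x_n=1$ for all $n$, so the limit is not in $\Omega$.

Condition (C6) also permits step sizes that approach an endpoint. The estimate (3.2) settles these as well. We may assume $m\le\lambda$, which is automatic if $C$ has two distinct points. If $C=\{q\}$, then $z_n=q$ and the proof above works for all step sizes.

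**Theorem 3.4.** *Fix constants as in (H2) and (H3), with $m\le\lambda$, and parameter sequences satisfying (C1)–(C6). The following are equivalent.*

(i) *For all $H,C,F,S,B,A,f$ satisfying (H1)–(H3) with these constants, any sequences $\{x_n\}$ and $\{y_n\}$ satisfying (1.3) converge strongly to a point $q\in\Omega$ satisfying (1.4).*

(ii) *For every $\varepsilon>0$ there is $N$ such that*

$$\sum_{j=l}^n(\alpha_j-\varepsilon\delta_j)\le\varepsilon,\quad\forall n\ge l\ge N.\tag{3.4}$$

*In particular, (i) holds if $\alpha_n=o(\delta_n)$.*

*Proof.* By (C6), $m\ge0$ and $0\le\delta_n\le m^2/\lambda^2\le1$.

Assume (ii). Take any $q\in\Omega$ and keep the notation of the previous proof. The derivation of (3.2) is valid for all $s_n\ge0$, so $\|z_n-q\|\le(1-\delta_n/2)e_n$. Fix $\gamma'\in(\gamma\alpha,\bar\gamma)$. By (C1) and (C3), for large $n$ the numbers $1-\beta_n-\gamma'\alpha_n$ have a positive lower bound, and

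$$\|(1-\beta_n)I-\alpha_nA\|^2\le(1-\beta_n)^2-2(1-\beta_n)\bar\gamma\alpha_n+\|A\|^2\alpha_n^2\le(1-\beta_n-\gamma'\alpha_n)^2.$$

Now write

$$x_{n+1}-q=\alpha_n(\gamma f(x_n)-Aq)+\beta_n(x_n-q)+\big((1-\beta_n)I-\alpha_nA\big)(z_n-q).$$

It follows that, for some $c\in(0,1)$ and all large $n$,

$$
\begin{aligned}
e_{n+1}&\le\Big[1-(\gamma'-\gamma\alpha)\alpha_n-\tfrac12(1-\beta_n-\gamma'\alpha_n)\delta_n\Big]e_n+D\alpha_n\\
&\le\big[1-c(\alpha_n+\delta_n)\big]e_n+D\alpha_n.
\end{aligned}\tag{3.5}
$$

Given $\rho>0$, choose $\varepsilon>0$ with $D\varepsilon\le c\rho$. Take $N$ so that (3.4), (3.5), and $D\alpha_n\le\rho$ hold from $N$ on. If $n\ge l\ge N$ and $e_j\ge\rho$ for $l\le j\le n$, then summing (3.5) gives

$$e_{n+1}\le e_l+D\sum_{j=l}^n(\alpha_j-\varepsilon\delta_j)-c\rho\sum_{j=l}^n\alpha_j\le e_l+\rho-c\rho\sum_{j=l}^n\alpha_j.\tag{3.6}$$

By (C2), there must therefore be $n_0\ge N$ with $e_{n_0}<\rho$. For $n\ge n_0$, let $p$ be the last index in $[n_0,n]$ with $e_p<\rho$. Then $e_{p+1}\le2\rho$ by (3.5). Applying (3.6) with $l=p+1$ if $p<n$, we obtain $e_{n+1}\le3\rho$ in every case. Hence $x_n\to q$. As before, $y_n\to q$ and $\Omega=\{q\}$, which proves (i).

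Conversely, assume (i). By (C4), $s_n$ has a limit $s$. If $0<s<2m/\lambda^2$, then $\delta_n$ has a positive limit, and (ii) follows from (C1).

Suppose instead that $s\in\{0,2m/\lambda^2\}$. Since $\delta_n=\lambda^2s_n(2m/\lambda^2-s_n)$, there is $K$ with $\lambda|s_n-s|\le K\delta_n$ for large $n$. (If $m=0$, both sides vanish.) Let $H=C$ be the complex plane, regarded as a real Hilbert space, and put $w=m+i\sqrt{\lambda^2-m^2}$. Then $|w|=\lambda$ and $|1-sw|=1$. Define

$$F=0,\qquad Bx=wx,\qquad Sx=\frac{x}{1-sw},\qquad A=\bar\gamma I,\qquad f\equiv\frac1\gamma.$$

These data satisfy (H1)–(H3) with $\Omega=\{0\}$. Starting from any $x_1$, we have $y_n=x_n$, and $x_n\to0$ by (i). Moreover, $|z_n|\le|x_n|$ and $|z_n-x_n|=\lambda|s_n-s|\,|x_n|$, while

$$x_{n+1}-x_n=\alpha_n(1-\bar\gamma z_n)+(1-\beta_n)(z_n-x_n).$$

Thus, for each $\varepsilon>0$ and all large $n$,

$$\operatorname{Re}(x_{n+1}-x_n)\ge\alpha_n(1-\bar\gamma|x_n|)-K\delta_n|x_n|\ge\tfrac12(\alpha_n-\varepsilon\delta_n).$$

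For all large $l$ and all $n\ge l$, the sum in (3.4) is therefore at most $2|x_{n+1}-x_l|\le\varepsilon$. □

*Remark 3.5.* Theorem 3.4 proves the assertion of [4, Theorem 3.1] for every choice of parameter sequences for which that assertion is true. Sulaver [13] obtained related sharp thresholds for different viscosity schemes, in which $\alpha_n$ is compared with vanishing resolvent or relaxation parameters.

## 4. Applications

We first recover [4, Theorem 4.2], with the endpoints excluded. Example 3.3 has $F=0$, so it applies to the printed form of that theorem too.

**Theorem 4.1.** *Assume (H2) with $\Omega=\operatorname{Fix}(S)\cap\operatorname{VI}(C,B)$. Let $A$, $f$, $\gamma$, $\{\alpha_n\}$, $\{\beta_n\}$, and $\{s_n\}$ be as in Theorem 3.1. Then, for every $x_1\in H$, the sequence*

$$x_{n+1}=\alpha_n\gamma f(x_n)+\beta_nx_n+\big((1-\beta_n)I-\alpha_nA\big)SP_C(I-s_nB)P_Cx_n$$

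*converges strongly to the only point of $\Omega$.*

*Proof.* For $F=0$, the point $y_n=P_Cx_n$ satisfies the first line of (1.3), so Theorem 3.1 applies. □

The other application in [4], its Theorem 4.1, is derived there by setting $s_n\equiv0$, where the main theorem fails. Read as a statement about $\operatorname{Fix}(S)\cap\operatorname{EP}(F)$, it is a separate result, and we make no claim about it.

Our proof also gives a rate of convergence.

**Theorem 4.2.** *Under the hypotheses of Theorem 3.1, if $\alpha_{n+1}/\alpha_n\to1$, then $\|y_n-q\|\le\|x_n-q\|=O(\alpha_n)$. If instead $\gamma f(q)=Aq$, then both sequences converge geometrically.*

*Proof.* Suppose that $\alpha_{n+1}/\alpha_n\to1$. Put $u_n=e_n/\alpha_n$ and fix $\theta'\in(\theta,1)$. By (3.3), $u_{n+1}\le\theta'u_n+2D$ for large $n$, so $\{u_n\}$ is bounded. The second assertion is (3.3) with $D=0$. In both cases (3.2) gives the bound for $\{y_n\}$. □
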